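\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\title{Detecting indispensable monomials and binomials\\ of toric ideals with few Gr\"obner bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aoki, Takemura and Yoshida characterized the indispensable monomials of a homogeneous toric ideal in $p$ indeterminates as its minimal multi-elements, and as the monomials common to its $p!$ lexicographic reduced Gr\"obner bases. We extend the first characterization to arbitrary polynomial ideals. In the second we replace the $p!$ orders by two fixed term orders, which is optimal and is valid for all homogeneous binomial ideals. If only lexicographic orders are allowed and $p\ge6$, exactly $p$ are needed to serve all homogeneous toric ideals. For indispensable binomials, where $p$ orders were known to suffice, we show that the least number of orders serving all homogeneous toric ideals is $\log_2p-\log_2\log_2p+O(1)$. Some homogeneous toric ideals need $\Omega(\sqrt{\log p})$ orders for their indispensable binomials, even when the orders are chosen for the ideal.
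\end{abstract}

\section{Introduction}

Toric ideals entered the theory of exact tests through the work of Diaconis and Sturmfels \cite{DS}, who identified the Markov bases of a statistical model with the systems of binomial generators of its toric ideal. A model can have many minimal Markov bases, and one wants to know what they have in common. A binomial belonging to all of them up to sign is called indispensable \cite{TA,OH1}, and so is a monomial occurring in all of them \cite{ATY}. For a recent use of both notions in the study of lattice polytopes see \cite{MO}.

Consider a homogeneous toric ideal in $p$ indeterminates. Aoki, Takemura and Yoshida proved that its indispensable monomials are the minimal monomials lying in fibers with more than one element (Theorem 3.1 in \cite{ATY}). They also proved that these are the monomials common to the reduced Gr\"obner bases for all $p!$ lexicographic orders (Theorem 3.3 in \cite{ATY}).

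The first theorem was restated in terms of a monomial ideal by Charalambous, Katsabekis and Thoma \cite{CKT}, and was extended to binomial ideals by Charalambous, Thoma and Vladoiu \cite{CTV}. The second is modeled on a theorem of Ohsugi and Hibi \cite{OH2}, by which the same $p!$ bases intersect in the indispensable binomials. For binomials, Ojeda and Vigneron-Tenorio replaced these orders by $p$ reverse lexicographic orders (Theorem 13 in \cite{OV}). To our knowledge this is the smallest number obtained so far, and no lower bound has been given.

In this paper we extend the first theorem to all ideals, and we determine how many orders the Gr\"obner basis characterizations require.
\begin{itemize}
\item For monomials, two fixed orders suffice for all homogeneous binomial ideals, and one order does not. We describe all sets of orders that suffice for this class.
\item For $p\ge 6$, a set of lexicographic orders suffices for the monomials of all homogeneous toric ideals if and only if every indeterminate is the largest in one of them.
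\item For the binomials of all homogeneous toric ideals, the least number of orders is $\log_2p-\log_2\log_2p+O(1)$.
\item For binomials no bounded number suffices, even if the orders may depend on the ideal. Some homogeneous toric ideals need $\Omega(\sqrt{\log p})$ orders.
\end{itemize}

Section \ref{sec:pre} fixes notation and collects known facts. Monomials are treated in Section \ref{sec:mon} and binomials in Section \ref{sec:bin}. Examples are given in Section \ref{sec:ex}, and Section \ref{sec:dis} contains some discussions.

\section{Preliminaries}
\label{sec:pre}

In this section we introduce the terminology and state the results that we quote. Numbers of statements in \cite{ATY,CKT,CTV,OV} refer to the arXiv versions.

\subsection{Notation}

Let $K$ be a field, $K[u]=K[u_1,\dots,u_p]$ and $\N=\{0,1,\dots\}$. The elements of $[p]=\{1,\dots,p\}$ are called \emph{cells}. We identify $x\in\N^p$ with the monomial $u^x$. Its \emph{size} is $|x|=\sum_jx_j$ and its \emph{support} is $\supp(x)=\{j\mid x_j\ne0\}$. The coordinate vectors are written $e_j$. A monomial \emph{occurs} in a set of polynomials if it has a nonzero coefficient in one of them. A \emph{binomial ideal} is an ideal generated by polynomials with at most two terms.

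Let $A$ be an integer matrix with $p$ columns. A \emph{move} is an integer vector $z=z^+-z^-$ with $Az=0$, where $z^+,z^-\in\N^p$ have disjoint supports. The \emph{toric ideal} $I_A$ is generated by the binomials $u^{z^+}-u^{z^-}$ of all moves. We always assume that $I_A$ is homogeneous, i.e., that the entries of every move sum to zero. The \emph{fiber} of $x$ is
\[
\F_x=\{y\in\N^p\mid Ay=Ax\}.
\]
Every rational subspace of $\R^p$ is the kernel of an integer matrix. So, given some vectors of equal size in $\N^p$, we can choose $A$ whose real kernel is spanned by their differences. We call $I_A$ the toric ideal \emph{spanned} by these vectors. Their common fiber is the intersection of $\N^p$ with their affine hull.

For a term order $\prec$ we write $G_\prec$ for the reduced Gr\"obner basis of the ideal under consideration. Sets of term orders are assumed to be nonempty.

\subsection{Summary of relevant facts on indispensability and Gr\"obner bases}

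We use the following descriptions of the indispensable monomials and binomials of $I_A$.

\begin{theorem}[Theorem 3.1 in \cite{ATY}; Corollaries 7 and 10 in \cite{OV}]
\label{thm:known}
1) A monomial $x$ is indispensable if and only if $|\F_x|\ge2$ and $\supp(x)\cap\supp(y)=\emptyset$ for every $y\in\F_x\setminus\{x\}$.

2) A nonzero binomial $u^x-u^y$ is indispensable if and only if $\F_x=\{x,y\}$ and $\supp(x)\cap\supp(y)=\emptyset$.
\end{theorem}

In \cite{ATY} the condition in 1) is that $x$ is a \emph{minimal multi-element}, i.e., $|\F_x|\ge2$ and $|\F_{x-e_j}|=1$ for all $j\in\supp(x)$. The two forms agree, because adding $e_j$ maps $\F_{x-e_j}$ bijectively onto the set of elements of $\F_x$ whose support contains $j$.

Given a term order, call $x$ a \emph{local minimum} if it is smaller than every other element of $\F_x$ whose support meets $\supp(x)$. The next two lemmas are standard (cf.\ Chapters 1, 4 and 5 of \cite{St}).

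\begin{lemma}
\label{lem:gb}
For a toric ideal, $G_\prec$ consists of the binomials $u^x-u^{\min\F_x}$, where $x$ is a local minimum different from $\min\F_x$. In particular, if a fiber has at least two local minima, all of them occur in $G_\prec$.
\end{lemma}

\begin{proof}
The standard monomials of $I_A$ are the minima of the fibers. By the bijection above, $x$ is a local minimum if and only if $x-e_j$ is standard for every $j\in\supp(x)$. Hence the minimal generators of the initial ideal are the local minima that are not minima of their fibers. The normal form of $x$ is $\min\F_x$.
\end{proof}

\begin{lemma}
\label{lem:weight}
Given a term order and finitely many relations $x^{(l)}\succ y^{(l)}$, there is $\omega\in\R^p$ with $\omega\cdot x^{(l)}>\omega\cdot y^{(l)}$ for all $l$.
\end{lemma}

\begin{proof}
Otherwise Gordan's theorem of the alternative gives $\lambda_l\in\N$, not all zero, with $\sum_l\lambda_lx^{(l)}=\sum_l\lambda_ly^{(l)}$. But the left side is larger in the term order.
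\end{proof}

\section{Definition and basic properties of detecting sets}
\label{sec:mon}

In this section we first characterize the indispensable monomials of an arbitrary ideal. We then find the sets of term orders whose reduced Gr\"obner bases single them out.

For an ideal $I\subset K[u]$, let $M(I)$ be the set of monomials occurring in $I$. This set is closed under taking multiples. For a toric ideal it consists of the $x$ with $|\F_x|\ge2$.

\begin{theorem}
\label{thm:any}
Let $I$ be any ideal of $K[u]$. A monomial occurs in every system of generators of $I$ if and only if it is a minimal element of $M(I)$ with respect to divisibility.
\end{theorem}

\begin{proof}
Given a system of generators, every element of $M(I)$ is divisible by a monomial occurring in that system. So the minimal elements of $M(I)$ occur in it.

If $x\notin M(I)$, then $x$ occurs in no system of generators. Suppose that $x\in M(I)$ is not minimal. Then $x-e_j$ occurs in some $g\in I$ for some $j$, and so $x$ occurs in $u_jg$. Let $r\ge1$ be the largest integer such that $x$ occurs in $u_j^rg$. Choose $c\in K$ so that $x$ does not occur in $g'=g-cu_j^rg$. By the choice of $r$, the monomial $x$ occurs in
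\[
u_j^rg'=u_j^rg-cu_j^{2r}g .
\]
Let $f_1,\dots,f_m$ generate $I$, and choose $c_l\in K$ so that $x$ does not occur in $f_l-c_lu_j^rg'$. These $m$ polynomials together with $g'$ generate $I$, and $x$ occurs in none of them.
\end{proof}

We call these monomials the \emph{indispensable monomials} of $I$. The usual definition considers only binomial generators. It gives the same set, by Theorem 3.1 in \cite{ATY} for toric ideals and by Remark 2.3 in \cite{CTV} for binomial ideals.

\begin{definition}
A set $S$ of term orders \emph{detects the indispensable monomials} of $I$ if they are exactly the monomials occurring in $G_\prec$ for every ${\prec}\in S$. It \emph{detects the indispensable binomials} of $I_A$ if they are exactly the binomials belonging, up to sign, to $G_\prec$ for every ${\prec}\in S$.
\end{definition}

Each $G_\prec$ is a system of generators, so in both cases one inclusion is automatic. The following lemma isolates the argument used for Theorem 3.3 in \cite{ATY}.

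\begin{lemma}
\label{lem:basic}
Suppose that $I$ has a system of generators in which every term of every generator is its initial term for some order in $S$. Then $S$ detects the indispensable monomials of $I$.
\end{lemma}

\begin{proof}
Let $x\in M(I)$ be dispensable. By Theorem \ref{thm:any}, $x$ is a proper multiple of an indispensable monomial $y$. Since $y$ occurs in the given system, it lies in the initial ideal of $I$ for some ${\prec}\in S$. No proper multiple of a monomial of this initial ideal occurs in $G_\prec$. Hence $x$ does not occur in $G_\prec$.
\end{proof}

\begin{theorem}
\label{thm:class}
For a set $S$ of term orders on $K[u]$ the following two conditions are equivalent: 1) $S$ detects the indispensable monomials of every homogeneous binomial ideal, 2) whenever $x\ne y$ and $|x|=|y|$, we have $x\succ y$ for some order in $S$.
\end{theorem}

\begin{proof}
$2)\Rightarrow1)$. Taking homogeneous components, we see that a homogeneous binomial ideal is generated by homogeneous polynomials with at most two terms. Lemma \ref{lem:basic} applies to these generators.

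$1)\Rightarrow2)$. Suppose that $|x|=|y|$ and $x\prec y$ for all orders in $S$. After cancelling the common factor we may assume that the supports are disjoint. Put
\[
I=\langle u^y-u^x,\ u^{2x}\rangle .
\]
For every order in $S$ the initial terms $u^y$ and $u^{2x}$ are coprime, and neither divides $u^x$. Hence the two generators form the reduced Gr\"obner basis. But $u^{2x}$ is dispensable by Theorem \ref{thm:any}, since $x\in M(I)$.
\end{proof}

For a term order $\prec$, define its \emph{opposite} $\prec^*$ by
\[
x\prec^*y\iff |x|<|y|,\ \text{ or }\ |x|=|y|\text{ and }y\prec x .
\]
This is again a term order. The opposite of the lexicographic order with $u_1\succ\dots\succ u_p$ is the degree reverse lexicographic order with the indeterminates ranked in reverse. An order and its opposite satisfy condition 2), which gives the following result.

\begin{corollary}
\label{cor:two}
Let $I$ be a homogeneous binomial ideal and let $\prec$ be any term order. A monomial is indispensable if and only if it occurs in both $G_\prec$ and $G_{\prec^*}$.
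\end{corollary}

Section \ref{sec:ex} contains a toric ideal for which no single order suffices. Next we keep to lexicographic orders, as in \cite{ATY}.

\begin{theorem}
\label{thm:lex}
Let $p\ge6$. A set $S$ of lexicographic orders detects the indispensable monomials of every homogeneous toric ideal in $K[u]$ if and only if each indeterminate is the largest one for some order in $S$. In particular, the least size of such a set is $p$.
\end{theorem}

\begin{proof}
Either term of $u^{z^+}-u^{z^-}$ is the initial term when it contains the largest indeterminate. So the condition is sufficient by Lemma \ref{lem:basic}.

Conversely, suppose that one indeterminate, say $u_1$, is never the largest. Consider the toric ideal spanned by the four monomials
\[
x=u_1^{p-1}u_2,\qquad w=u_2^2u_3\cdots u_p,\qquad y=u_3^p,\qquad y'=u_4^{p-1}u_5
\]
of size $p$. An element of their fiber has the form
\[
\delta x+\alpha w+\beta y+\gamma y'
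=\bigl((p-1)\delta,\ \delta+2\alpha,\ \alpha+p\beta,\ \alpha+(p-1)\gamma,\ \alpha+\gamma,\ \alpha,\dots,\alpha\bigr)
\]
with $\alpha+\beta+\gamma+\delta=1$. Cells $6$, $2$ and $5$ show that $\alpha$, $\delta$ and $\gamma$ are integers, and hence so is $\beta$. Nonnegativity gives $\alpha,\delta\ge0$, $\beta\ge-\alpha/6$ and $\gamma\ge-\alpha/5$. Thus $1\ge19\alpha/30$, so $\alpha\le1$ and then $\beta,\gamma\ge0$. Therefore the fiber is $\{x,w,y,y'\}$.

The supports of $x,y,y'$ are pairwise disjoint, and each meets $\supp(w)$. In particular $x$ is dispensable. Take an order in $S$, with largest indeterminate $u_j$, $j\ne1$. Then $w_j>x_j$, so $x\prec w$. Also $w_j>0$, while one of $y,y'$ vanishes at $j$ and is therefore smaller than $w$. So $x$ and one of $y,y'$ are local minima. By Lemma \ref{lem:gb}, $x$ occurs in $G_\prec$ for every order in $S$.
\end{proof}

\section{Further properties: detecting indispensable binomials}
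\label{sec:bin}

The previous section gave sets of orders that detect the indispensable monomials. A difference of two indispensable monomials in one fiber is still dispensable if the fiber has a third element. To exclude such a difference we need an order in which a third element is the smallest. This is the principle of the proof in \cite{OV}, which uses one order for each cell.

For three single indeterminates, asking that each be the smallest in some order is the problem of suitable permutations of Dushnik \cite{Du}, whose answer has order $\log\log p$ by Spencer \cite{Sp}. We need the analogue for three monomials with disjoint supports.

\subsection{A construction}

\begin{theorem}
\label{thm:upper}
Let $k\ge3$ be odd, and let $J\subset[p]$ satisfy $|J|\le(k-1)2^{k-3}$. There are $k$ term orders, depending only on $p$, $k$ and $J$, which detect both the indispensable monomials and the indispensable binomials of every homogeneous toric ideal in $K[u]$ that has no nonzero move vanishing on $J$.
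\end{theorem}

We first define the orders. List the subsets of $[k]$ with fewer than $k/2$ elements as $C_1,C_2,\dots$, by nondecreasing cardinality and, for equal cardinality, by nondecreasing sum of elements. Put
\[
D_t=\{i\in[k-1]\mid i\in C_t,\ i+1\notin C_t\}.
\]
For fixed $t$ the pairs $\{i,i+1\}$, $i\in D_t$, are disjoint.

For fixed $i\in[k-1]$, the sets $C_t$ with $i\in D_t$ correspond to the subsets of $[k]\setminus\{i,i+1\}$ with at most $(k-3)/2$ elements. There are $2^{k-3}$ of these. Hence $\sum_t|D_t|=(k-1)2^{k-3}$, and we can give the cells of $J$ distinct labels $(t,i)$ with $i\in D_t$. The \emph{block} $J_t$ consists of the cells whose label begins with $t$. It may be empty.

Each $h\in[k]$ lists the cells of $J_t$ as follows. If $h\in\{i,i+1\}$ and some cell has the label $(t,i)$, that cell comes first and the others follow in increasing order. Otherwise all of $J_t$ is listed in increasing order. Concatenate the lists of $J_1,J_2,\dots$ and append the cells outside $J$.

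The order $\prec_h$ compares sizes first. For two distinct vectors of equal size it looks at the first cell in this list where they differ. If this cell lies in a block $J_t$ with $h\in C_t$, the vector with the larger entry is the smaller one. In all other cases it is the larger one. This defines a term order.

We say that $h$ and $h'$ are \emph{opposite on} $J_t$ if they list $J_t$ in the same way and exactly one of them belongs to $C_t$. In this case $\prec_h$ and $\prec_{h'}$ disagree on any two vectors of equal size that agree on the earlier blocks and differ on $J_t$. For $i\in D_t$, the indices $i$ and $i+1$ are opposite on $J_t$.

\begin{lemma}
\label{lem:opp}
If $s<t$, there are $h,h'\in[k]\setminus C_s$ which are opposite on $J_t$.
\end{lemma}

\begin{proof}
Let $R$ be the set of elements of $[k]$ outside the pairs $\{i,i+1\}$, $i\in D_t$. Put $R^-=R\cap C_t$ and $R^+=R\setminus C_t$. Then
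\[
|C_t|=|D_t|+|R^-|,\qquad |R^+|-|R^-|=k-2|C_t|>0 .
\]
Every element of $R^-$ is opposite on $J_t$ to every element of $R^+$.

Suppose that the lemma fails. Then $C_s$ meets each pair $\{i,i+1\}$, $i\in D_t$, and contains $R^-$ or $R^+$. Since $|C_s|\le|C_t|$, it must consist of $R^-$ and exactly one element of each pair. As $C_s\ne C_t$, it is obtained from $C_t$ by replacing one or more elements $i$ by $i+1$. So $C_s$ has the same cardinality as $C_t$ and a larger sum. This contradicts $s<t$.
\end{proof}

\begin{lemma}
\label{lem:three}
Let $x,y,w\in\N^p$ have equal sizes and pairwise disjoint supports, and suppose that at most one of them vanishes on $J$. Then $w\prec_hx$ and $w\prec_hy$ for some $h\in[k]$.
\end{lemma}

\begin{proof}
Let $t(v)$ be the index of the first block meeting $\supp(v)$, with $t(v)=\infty$ if there is none. We may assume $t(x)\le t(y)$.

Suppose that $t(w)\le t(x)$. Then $t=t(w)$ is finite, and $\supp(w)$ contains a cell with a label $(t,i)$. The order $\prec_i$ lists this cell first in $J_t$. All three vectors vanish on the earlier blocks, and $x,y$ vanish at this cell. Since $i\in C_t$, we can take $h=i$.

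Now suppose that $s=t(x)<t(w)$. Then $w\prec_hx$ for every $h\notin C_s$. If $t(y)=s$, then also $w\prec_hy$ for every such $h$. Otherwise $t=\min\{t(y),t(w)\}$ is finite and larger than $s$. The vectors $y$ and $w$ vanish on the blocks before $J_t$ and differ on $J_t$. So $w$ is smaller than $y$ for one of the two indices given by Lemma \ref{lem:opp}, and this index is not in $C_s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $z$ be a nonzero move, and let $J_t$ be the first block on which it does not vanish. Then $D_t\ne\emptyset$, and for $i\in D_t$ the orders $\prec_i$ and $\prec_{i+1}$ disagree on $z^+$ and $z^-$. By Lemma \ref{lem:basic}, the $k$ orders detect the indispensable monomials.

Suppose that $u^x-u^y$ belongs up to sign to all $k$ reduced Gr\"obner bases. Then $x$ and $y$ are indispensable monomials. If $\F_x$ had a third element $w$, the supports of $x,y,w$ would be pairwise disjoint by Theorem \ref{thm:known}. At most one of the three would vanish on $J$, since their differences are nonzero moves. By Lemma \ref{lem:three}, for some $h$ neither $x$ nor $y$ would be the minimum of the fiber, contrary to Lemma \ref{lem:gb}. Hence $\F_x=\{x,y\}$, and the binomial is indispensable by Theorem \ref{thm:known}.
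\end{proof}

The set $J=[p-1]$ can be used for all homogeneous toric ideals. For a given $A$, there is also a set of $p-\operatorname{rank}A$ cells onto which the kernel of $A$ projects injectively. This yields the following corollary.

\begin{corollary}
\label{cor:upper}
Let $k\ge3$ be odd. If $p-1\le(k-1)2^{k-3}$, then $k$ fixed orders detect the indispensable monomials and binomials of all homogeneous toric ideals in $K[u]$. For a single homogeneous toric ideal of codimension at most $(k-1)2^{k-3}$, there are $k$ orders that do so.
\end{corollary}

\subsection{A matching lower bound}

Call a triple $(x,y,w)$ of nonnegative integer vectors \emph{admissible} if they have equal sizes and pairwise disjoint supports, and each has an entry equal to $1$. For $k\ge1$ put
\[
n_k=2k(2^k+1)+2k+4 .
\]
Let $\T_k$ be the set of admissible triples in $\N^{n_k}$ whose common size is at most $4000k^{10}$ and whose supports contain at most $6k+4$ cells in total. Listing the nonzero entries of a triple, we get
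\begin{equation}
\label{eq:count}
|\T_k|\le(12000k^{10}n_k+1)^{6k+4}=2^{O(k^2)} .
\end{equation}

\begin{lemma}
\label{lem:between}
Let $\omega_1,\dots,\omega_k\in\R^{n_k}$, each with pairwise distinct entries. There is $(x,y,w)\in\T_k$ such that, for every $i$, the number $\omega_i\cdot w$ lies strictly between $\omega_i\cdot x$ and $\omega_i\cdot y$.
\end{lemma}

\begin{proof}
\emph{Step 1: layers of cells.}
For $t=1,\dots,2^k+1$, consider the cells outside $L_1\cup\dots\cup L_{t-1}$. Let $L_t$ consist of those at which some $\omega_i$ takes its maximum or minimum over these cells, and let $\Delta_{t,i}$ be this maximum minus this minimum. Since $|L_t|\le2k$, at least $2k+4$ cells lie in no layer. Call them \emph{inner}. We have
\[
\Delta_{1,i}\ge\dots\ge\Delta_{2^k+1,i}=:\rho_i>0,
\]
and the entries of $\omega_i$ at inner cells differ by at most $\rho_i$.

\emph{Step 2: two vectors of almost equal weights.}
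We use the pigeonhole argument of Siegel's lemma. Put $\nu=16k^4$ and $Q=4k\nu$, and take distinct inner cells $j_0,\dots,j_{2k}$. For $\xi\in\{0,\dots,Q-1\}^{2k}$ let
\[
z(\xi)=\sum_{l=1}^{2k}\xi_l(e_{j_l}-e_{j_0}).
\]
Since $|\omega_i\cdot z(\xi)|\le2k(Q-1)\rho_i$, the integer $\lfloor\nu\,\omega_i\cdot z(\xi)/\rho_i\rfloor$ takes at most $Q(Q-1)+1<Q^2$ values. So two distinct vectors $\xi,\xi'$ give the same integer for every $i$. Let $a$ and $b$ be the positive and negative parts of $z(\xi)-z(\xi')$. They have a common size $h$, and
\[
1\le h\le2kQ=128k^6,\qquad \nu\,|\omega_i\cdot(a-b)|\le\rho_i\quad\text{for all }i.
\]

Adding a constant to all entries of $\omega_i$ changes neither the statement nor the quantities defined so far. We may thus assume $\omega_i\cdot b=0$. Then $0$ lies between the least and the greatest inner entry of $\omega_i$. Hence the entries of $\omega_i$ have absolute value at most $\rho_i$ at inner cells, and at most $\Delta_{t,i}$ on $L_t$.

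\emph{Step 3: one vector for each layer.}
We claim that for each $t$ there is a vector $c_t\in\N^{n_k}$ of size $k^2$, supported in $L_t$, such that
\begin{equation}
\label{eq:ct}
\Delta_{t,i}/2\le|\omega_i\cdot c_t|\le k^2\Delta_{t,i}\qquad\text{for all }i.
\end{equation}
Let $g_i,g_i'\in L_t$ be the cells of the maximum and the minimum of $\omega_i$ at stage $t$. Consider the vectors
\[
c=\sum_{i=1}^k\bigl(\zeta_ie_{g_i}+(k-\zeta_i)e_{g_i'}\bigr),\qquad\zeta\in\{0,\dots,k\}^k .
\]
All of them satisfy the upper bounds in \eqref{eq:ct}. Raising $\zeta_i$ by one raises $\omega_i\cdot c$ by $\Delta_{t,i}$. So, when the other entries of $\zeta$ are fixed, at most one value of $\zeta_i$ violates the $i$-th lower bound. Thus at most $k(k+1)^{k-1}<(k+1)^k$ choices of $\zeta$ fail, which proves the claim.

\emph{Step 4: the triple.}
There are $2^k+1$ layers, so there are $s<t$ such that $\omega_i\cdot c_s$ and $\omega_i\cdot c_t$ have the same sign for every $i$. Take three further inner cells $l_1,l_2,l_3$ and put
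\begin{align*}
x&=(16k^2+8)h\,c_s+e_{l_1},\\
w&=8h\,c_t+\nu a+e_{l_2},\\
y&=(16k^2+8)k^2\,b+e_{l_3}.
\end{align*}
Each has size $(16k^2+8)k^2h+1\le4000k^{10}$. Their supports are pairwise disjoint and contain at most $6k+4$ cells. So $(x,y,w)\in\T_k$.

Fix $i$ and put $\Delta=\Delta_{t,i}$, so that $\rho_i\le\Delta\le\Delta_{s,i}$. If the common sign is positive, Step 2 and \eqref{eq:ct} give
\begin{align*}
\omega_i\cdot y&\le\Delta<(4h-2)\Delta\le\omega_i\cdot w,\\
\omega_i\cdot w&\le(8hk^2+2)\Delta<(8hk^2+4h-1)\Delta\le\omega_i\cdot x .
\end{align*}
If it is negative, the same inequalities hold for $-\omega_i$.
\end{proof}

Such triples obstruct detection for the following reason.

\begin{lemma}
\label{lem:obstruct}
Suppose that a fiber of $I_A$ consists of three vectors $x,y,w$ with pairwise disjoint supports, and that $w$ is its minimum for no order in $S$. Then $S$ does not detect the indispensable binomials of $I_A$.
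\end{lemma}

\begin{proof}
For each order in $S$, all three vectors are local minima and the minimum is $x$ or $y$. By Lemma \ref{lem:gb}, $u^x-u^y$ belongs to $G_\prec$ up to sign. It is dispensable by Theorem \ref{thm:known}.
\end{proof}

\begin{theorem}
\label{thm:sharp}
Let $N(p)$ be the least size of a set of term orders that detects the indispensable binomials of every homogeneous toric ideal in $p$ indeterminates. Then $N(p)>k$ whenever $p\ge n_k$, and
\[
N(p)=\log_2p-\log_2\log_2p+O(1).
\]
\end{theorem}

\begin{proof}
Let $p\ge n_k$ and let $k$ orders be given, not necessarily distinct. By Lemma \ref{lem:weight}, there are $\omega_1,\dots,\omega_k$ that represent them on the monomials of size at most $4000k^{10}$ in the first $n_k$ indeterminates. Lemma \ref{lem:between} gives an admissible triple in which $w$ lies between $x$ and $y$ for each order.

Consider the toric ideal spanned by $x,y,w$. An element of their fiber is $\alpha x+\beta y+\gamma w$ with $\alpha+\beta+\gamma=1$. The entries equal to $1$ show that $\alpha,\beta,\gamma\in\N$. So the fiber is $\{x,y,w\}$, and Lemma \ref{lem:obstruct} gives $N(p)>k$.

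On the other hand, Corollary \ref{cor:upper} gives $N(p)\le k$ for odd $k\ge3$ with $p\le(k-1)2^{k-3}+1$. Both this threshold and $n_k$ are of order $k2^k$, and the formula follows.
\end{proof}

\subsection{Orders chosen for a given ideal}

In the last proof the ideal depends on the orders. We now construct one ideal for which every choice of $k$ orders fails. We place random members of $\T_k$ on the lines of a linear hypergraph. This is an adaptation of a method of Ne\v set\v ril and R\"odl \cite{NR} for orderings of graphs.

\begin{theorem}
\label{thm:adaptive}
For every $k\ge1$ there is a homogeneous toric ideal in $2^{O(k^2)}$ indeterminates whose indispensable binomials are not detected by any set of at most $k$ term orders. Consequently there is a constant $\varepsilon>0$ such that, for all large $p$, some homogeneous toric ideal in $p$ indeterminates needs at least $\varepsilon\sqrt{\log p}$ orders.
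\end{theorem}

\begin{proof}
\emph{Step 1: choosing the triples.}
Put $n=n_k$ and $\tau=|\T_k|$. Choose a prime $q$ with $(3\tau kn)^2<q\le2(3\tau kn)^2$. In $V=[n]\times\mathbb F_q$ consider the $q^2$ \emph{lines}
\[
\{(j,\lambda j+\mu)\mid j\in[n]\},\qquad\lambda,\mu\in\mathbb F_q .
\]
Since $q>n$, two lines share at most one point. The first coordinate identifies each line with $[n]$. So every member of $\T_k$ has a \emph{copy} in $\N^V$ on every line.

Let $Z$ consist of the vectors $e_a-e_b$ for distinct $a,b\in V$, and of $x-w$ and $y-w$ for all copies $(x,y,w)$. Call $\omega\in\R^V$ \emph{generic} if it is orthogonal to no element of $Z$. Call a copy \emph{bad} for generic vectors $\omega_1,\dots,\omega_k$ if $\omega_i\cdot(x-w)$ and $\omega_i\cdot(y-w)$ have opposite signs for every $i$. By Lemma \ref{lem:between}, every line carries a bad copy.

Whether a copy is bad depends only on the regions containing $\omega_1,\dots,\omega_k$ in the arrangement of the hyperplanes $z^\perp$, $z\in Z$. We have $|Z|+1\le q^2(n^2+2\tau)\le q^3$. So the number of regions is at most
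\[
\sum_{j\le nq}\binom{|Z|}{j}\le(|Z|+1)^{nq}\le q^{3nq}.
\]
Choose one copy on each line, uniformly and independently. For a fixed $k$-tuple of regions, the probability that no chosen copy is bad is at most $(1-1/\tau)^{q^2}\le e^{-q^2/\tau}$. Since $3\tau kn<\sqrt q$ and $\ln q<\sqrt q$, we have
\[
q^{3knq}e^{-q^2/\tau}<1 .
\]
Hence we can fix one copy on each line so that, for all generic $\omega_1,\dots,\omega_k$, some chosen copy is bad.

\emph{Step 2: the ideal.}
Let $B$ be the matrix whose rows are the following linear forms in $v\in\R^V$:
\begin{itemize}
\item[(a)] $v_a$, for $a\in V$;
\item[(b)] $y_bw_cv_a+x_aw_cv_b+x_ay_bv_c$, for each chosen copy $(x,y,w)$ and all $a\in\supp(x)$, $b\in\supp(y)$, $c\in\supp(w)$;
\item[(c)] $\kappa_av_a$, for $a\in V$, where the positive integers $\kappa_a$ are chosen so that the sum of all rows is a multiple of $\sum_av_a$.
\end{itemize}
The number $p$ of rows is at most $2nq+q^2(6k+4)^3$, which is $2^{O(k^2)}$ by \eqref{eq:count}. Let $A$ be an integer matrix with real kernel $\{Bv\mid\sum_av_a=0\}$. By (c), $I_A$ is homogeneous.

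\emph{Step 3: each chosen copy gives a fiber.}
Fix a chosen copy $(x,y,w)$. Let $m$ be the componentwise minimum of $Bx,By,Bw$, and put
\[
X=Bx-m,\qquad Y=By-m,\qquad W=Bw-m .
\]
These are three distinct elements of one fiber.

A row of type (b) belonging to this copy takes the same value $x_ay_bw_c$ on $x,y,w$. Every other row has nonnegative coefficients and involves at most one point of the line of this copy. So it vanishes on at least two of $x,y,w$, and its entry in $m$ is zero. It follows that $X,Y,W$ have pairwise disjoint supports.

An element of $\F_X$ has the form $Bv-m$ with $v\in\R^V$ and $\sum_av_a=|x|$. The rows (a) give $v\in\N^V$. Put
\[
\alpha=\min_{a\in\supp(x)}\frac{v_a}{x_a},\qquad
\beta=\min_{b\in\supp(y)}\frac{v_b}{y_b},\qquad
\gamma=\min_{c\in\supp(w)}\frac{v_c}{w_c}.
\]
Then $v\ge\alpha x+\beta y+\gamma w$ componentwise, and the rows (b) of this copy give $\alpha+\beta+\gamma\ge1$. Comparing sizes, we find that both are equalities. The entries equal to $1$ now show that $\alpha,\beta,\gamma\in\N$. Hence $\F_X=\{X,Y,W\}$.

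\emph{Step 4: conclusion.}
Let $\prec_1,\dots,\prec_k$ be term orders. By (a), $Bz\ne0$ for $z\in Z$. Lemma \ref{lem:weight} gives $\eta_i\in\R^p$ that strictly represents the comparison of $(Bz)^+$ and $(Bz)^-$ under $\prec_i$ for every $z\in Z$. The vectors $\omega_i=B^{\mathsf T}\eta_i$ are generic, so some chosen copy is bad for them. For this copy,
\[
X-W=B(x-w),\qquad Y-W=B(y-w).
\]
Hence $W$ lies between $X$ and $Y$ in each of the orders, and Lemma \ref{lem:obstruct} applies.

The same proof works after zero rows are appended to $B$. This gives the last assertion of the theorem.
\end{proof}

\section{Examples}
\label{sec:ex}

In this section we illustrate the theorems and the role of their hypotheses.

\subsection{Examples for monomials}

\paragraph*{An ideal that needs two orders.}
Let
\[
A=\begin{pmatrix}2&2&0&1\\0&0&2&1\end{pmatrix},\qquad I_A=\langle u_1-u_2,\ u_1u_3-u_4^2\rangle .
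\]
For the lexicographic order with $u_1\succ\dots\succ u_4$ and its opposite,
\[
G_\prec=\{u_1-u_2,\ u_2u_3-u_4^2\},\qquad G_{\prec^*}=\{u_2-u_1,\ u_4^2-u_1u_3\}.
\]
By Corollary \ref{cor:two}, the indispensable monomials are $u_1$, $u_2$ and $u_4^2$. For any order, the fiber $\{u_1u_3,u_2u_3,u_4^2\}$ has two local minima, and one of them is dispensable. So no single order detects the indispensable monomials.

\paragraph*{Ideals outside the scope of Corollary \ref{cor:two}.}
For the inhomogeneous ideal $\langle u_1-1\rangle$, the dispensable monomial $u_1$ occurs in every reduced Gr\"obner basis.

Next let $I=\langle f,g\rangle$ with $f=u_1^2+u_1u_2+u_2^2$ and $g=u_1u_2u_3-u_3^3$. The initial term of $f$ is $u_1^2$ or $u_2^2$, and it divides no term of $g$. The part of $I$ of degree $3$ is spanned by $u_1f,u_2f,u_3f,g$. Hence $g$ or $-g$ belongs to every reduced Gr\"obner basis. But $u_1u_2u_3$ is dispensable, because $u_1u_2\in M(I)$. Thus one generator with three terms can prevent detection by any set of orders.

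\subsection{Examples for binomials}

\paragraph*{One-way tables with three cells.}
Let $A=(1,1,1)$. The fiber $\{u_1,u_2,u_3\}$ and Lemma \ref{lem:obstruct} show that two orders never detect the indispensable binomials. In the construction with $k=3$ and $J=\{1,2\}$, put cell $1$ in the block of the set $\{1\}$ and cell $2$ in the block of the set $\{2\}$. Then $u_h$ is the smallest indeterminate for $\prec_h$, and the three reduced Gr\"obner bases have no binomial in common up to sign.

\paragraph*{No three-factor interaction models.}
For $r_1\times r_2\times r_3$ tables with fixed two-dimensional marginals, a move is determined by its entries in the first $r_1-1$, $r_2-1$ and $r_3-1$ levels. For $3\times3\times5$ tables we can therefore take $|J|=16$, and five orders suffice in place of the $45$ of \cite{OV}. For $10\times10\times10$ tables we have $|J|=729$, and eleven orders suffice in place of $1000$.

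\section{Some discussions}
\label{sec:dis}

Indispensable monomials and binomials were originally characterized by the same $p!$ Gr\"obner bases. The results above show that the two notions behave differently. For homogeneous toric ideals two bases always determine the former, while the latter need an unbounded number.

The proofs of Theorem \ref{thm:class}, Corollary \ref{cor:two} and Theorem \ref{thm:upper} use the size $|x|$ only as a positive grading. These statements therefore hold for any positive grading of $K[u]$, with orders that depend on the grading.

Our theorems concern characterizations by intersection, and we do not claim a faster algorithm. Once a system of binomial generators is known, the indispensable monomials and binomials can be extracted from it in polynomial time \cite{CTV}.

Two questions remain open. Theorem \ref{thm:sharp} determines $N(p)$ only up to an additive constant. Moreover, when the orders may depend on the ideal, we know only that the worst case for binomials lies between $\varepsilon\sqrt{\log p}$ and $N(p)$.

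\end{document}
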